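# Minimum Bayes risk under weak unbiasedness

Claude

*Autonomous unpublished manuscript*

A degree of belief in a null hypothesis can be judged as an estimate of its truth value. This point of view is due to Schaafsma and his collaborators, and was also developed by Hwang et al. [2]. The main result of [1], Theorem 2.3, identifies the weakly unbiased degree of belief with the smallest Bayes risk. Its proof projects the posterior probability on a hyperplane in a Hilbert space, and needs a second argument when the projection leaves $[0,1]$. It will be shown that the posterior probability cancels from the problem, after which the theorem follows by integrating one elementary inequality. Both finiteness conditions of the theorem turn out to be superfluous. The statement also needs a correction, because [1] uses the term "weakly unbiased" in two senses.

## 1 Introduction

Let $X_\theta$, $\theta\in\Theta$, have distribution $P_\theta$ on $\mathcal X$, with a jointly measurable density $p_\theta(x)$ w.r.t. a $\sigma$-finite measure $\mu$. The hypothesis is $\theta=\theta_0$, and $\Theta_A=\Theta\setminus\{\theta_0\}$. A procedure is a measurable map $\alpha:\mathcal X\to[0,1]$. Its risk, and its Bayes risk w.r.t. a possibly infinite measure $\nu$ on $\Theta$, are
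$$
R(\theta,\alpha)=\mathbb E\big(\mathbb 1_{\{\theta_0\}}(\theta)-\alpha(X_\theta)\big)^2,
\qquad
r_\nu(\alpha)=\int_\Theta R(\theta,\alpha)\,\nu(d\theta).
$$
Two requirements of impartiality will be considered:
$$
\mathbb E\,\alpha(X_{\theta_0})=\tfrac12, \tag{1}
$$
$$
\mathbb E\,\alpha(X_\theta)\le\tfrac12\qquad\forall\theta\in\Theta_A. \tag{2}
$$
Write $\mathcal D_e$ for the class of procedures satisfying the equality (1), and $\mathcal D_w\subset\mathcal D_e$ for the class satisfying both requirements.

In [1] the weakly unbiased procedures are defined as $\mathcal D_w$. The proof of Theorem 2.3, however, treats weak unbiasedness as equivalent to (1) and never checks (2), so the theorem proved there concerns $\mathcal D_e$. That theorem is obtained in full as Theorem 1 below.

If the statement is read with $\mathcal D_w$, its optimality assertion still follows from Theorem 1, but its existence assertion is false in general (Section 4). Theorem 2 proves the existence assertion for one-sided problems with monotone likelihood ratio.

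## 2 Bayes factors

As in [1], suppose throughout that the measure $\mu_\nu(B)=\int_\Theta P_\theta(B)\,\nu(d\theta)$ is $\sigma$-finite, and that its density $m=\int_\Theta p_\theta\,\nu(d\theta)$ is positive a.e. $(\mu)$. (Tonelli's theorem applies here because $\nu$ is $\sigma$-finite too: if $g>0$ is $\mu_\nu$-integrable, then $\theta\mapsto\mathbb E\,g(X_\theta)$ is positive and $\nu$-integrable.) After a null set is deleted, $0<m<\infty$ everywhere. The Bayes factor $h=p_{\theta_0}/m$ satisfies $h\,d\mu_\nu=dP_{\theta_0}$.

Put $w=\nu(\{\theta_0\})$, which is finite because $wp_{\theta_0}\le m$. The posterior probability of the hypothesis is $\alpha_\nu=wh\le1$, and the candidates proposed in [1] are
$$
\alpha_{\nu,c}=\begin{cases}(\alpha_\nu+ch)\wedge1&\text{if }c\ge0,\\[2pt](\alpha_\nu+ch)\vee0&\text{if }c<0.\end{cases}
$$

Two observations remove $\alpha_\nu$ from the problem. First, the two branches are a single formula,
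$$
\alpha_{\nu,c}=kh\wedge1,\qquad k=(w+c)\vee0. \tag{3}
$$
For $c\ge0$ this is the definition, and for $c<0$ one has $\alpha_{\nu,c}=kh\le wh\le1$.

Second, (1) gives $\mathbb E(1-\alpha(X_{\theta_0}))^2=\mathbb E\,\alpha(X_{\theta_0})^2$. Hence the risk of $\alpha\in\mathcal D_e$ is $\mathbb E\,\alpha(X_\theta)^2$ at every $\theta$, including $\theta_0$. Consequently,
$$
r_\nu(\alpha)=\int\alpha^2\,d\mu_\nu
\quad\text{and}\quad
\int h\alpha\,d\mu_\nu=\tfrac12
\qquad\forall\alpha\in\mathcal D_e. \tag{4}
$$

## 3 The optimal procedure

The sign argument used below is the classical one from the Neyman–Pearson lemma. Its extension to convex losses by a Lagrange multiplier, and the truncated solutions that result, are well known. See Föllmer–Leukert [3], Schied [5, Section 3], and, for e-values, Koning [4, Theorem 1]. No novelty is claimed for this device, and none of these results is needed in the proof.

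**Theorem 1** *(i) There exists a $c^*$ such that $\alpha_{\nu,c^*}\in\mathcal D_e$. (ii) For any such $c^*$, the procedure $\beta=\alpha_{\nu,c^*}$ has finite Bayes risk, and*
$$
r_\nu(\alpha)\ \ge\ r_\nu(\beta)+\int(\alpha-\beta)^2\,d\mu_\nu\qquad\forall\alpha\in\mathcal D_e. \tag{5}
$$
*In particular, $r_\nu(\beta)=\min_{\alpha\in\mathcal D_e}r_\nu(\alpha)$, and the minimizer is unique a.e. $(\mu)$.*

**Proof.** (i) Since $h(X_{\theta_0})>0$ almost surely, bounded convergence shows that $k\mapsto\mathbb E\,(kh(X_{\theta_0})\wedge1)$ is continuous on $[0,\infty)$ and tends to $1$. It vanishes at $0$, so it equals $\frac12$ at some $k>0$. By (3), one can take $c^*=k-w$.

(ii) Write $\beta=kh\wedge1$. As $\beta^2\le kh\beta$, (4) gives $r_\nu(\beta)\le k/2$. For $\alpha\in\mathcal D_e$ one has
$$
(\alpha-\beta)(\beta-kh)\ge0,
$$
because either the second factor vanishes, or $\beta=1$ and neither factor is positive. Doubled and rearranged, this inequality reads
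$$
\alpha^2+2kh\beta\ \ge\ \beta^2+(\alpha-\beta)^2+2kh\alpha .
$$
Integrate these nonnegative terms w.r.t. $\mu_\nu$ and use (4). The two terms containing $h$ both have integral $k$, and cancelling them leaves (5). $\blacksquare$

The conditions $\mathbb E\,h(X_{\theta_0})<\infty$ and $r_\nu(\alpha_{\nu,c^*})<\infty$ of [1] were not assumed.

Now consider the smaller class $\mathcal D_w$. Since $\mathcal D_w\subset\mathcal D_e$, Theorem 1 gives, without further conditions,
$$
\alpha_{\nu,c^*}\in\mathcal D_w\quad\Longrightarrow\quad r_\nu(\alpha_{\nu,c^*})=\min_{\alpha\in\mathcal D_w}r_\nu(\alpha). \tag{6}
$$
By uniqueness, such a $c^*$ exists if and only if $\beta$ satisfies (2). In one-sided problems this can be verified by the symmetrization familiar from Chebyshev's integral inequality.

**Theorem 2** *Suppose that there is a real statistic $T$ such that, for every $\theta\in\Theta$,*
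$$
p_\theta(x)\,p_{\theta_0}(y)\le p_\theta(y)\,p_{\theta_0}(x)\qquad\text{whenever }T(x)\le T(y). \tag{7}
$$
*Then the procedure $\beta$ of Theorem 1 belongs to $\mathcal D_w$ and minimizes $r_\nu$ over $\mathcal D_w$.*

**Proof.** Let $T(x)\le T(y)$. Integrating (7) w.r.t. $\nu$ gives $h(y)\le h(x)$, and hence $\beta(y)\le\beta(x)$. Therefore
$$
\big(\beta(x)-\beta(y)\big)\big(p_{\theta_0}(x)p_\theta(y)-p_\theta(x)p_{\theta_0}(y)\big)\ge0 .
$$
The left side is symmetric in $x$ and $y$, so the inequality holds for all pairs. Its integral w.r.t. $\mu\times\mu$ is $2\big(\frac12-\mathbb E\,\beta(X_\theta)\big)$. This proves (2), and (6) applies. $\blacksquare$

## 4 Normal and $\chi^2$-problems

Condition (7) holds, with $T(x)=x$, in every problem worked out explicitly in [1]. These are the scale and noncentral $\chi^2$ alternatives, the shifted $\chi^2_2$ distribution, and the one-sided normal shift. The first problem below shows that (7) cannot simply be omitted from Theorem 2. The second shows that one of the applications in [1] needs the weaker assumptions of Theorem 1.

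**Problem 1** Let $\mathcal LX_\theta=\mathcal N(\theta,1)$, $\Theta=\mathbb R$, $\theta_0=0$ and $\nu=\delta_1$. Then $h(x)=\exp\{\frac12-x\}$ and $\mathbb E\,h(X_0)=e$. All Bayes risks are at most $1$, so every assumption of Theorem 2.3 in [1] holds.

If $c\le0$, then $\alpha_{\nu,c}\equiv0$ violates (1). If $c>0$, then $\alpha_{\nu,c}(x)=1$ for $x\le\frac12+\log c$. Hence $\mathbb E\,\alpha_{\nu,c}(X_\theta)\to1$ as $\theta\to-\infty$, which violates (2). Thus no $\alpha_{\nu,c}$ belongs to $\mathcal D_w$, and the general existence assertion has to be read with $\mathcal D_e$.

**Problem 2** Let $\mathcal LX_\theta=\theta+\chi^2_2$, $\Theta=[0,\infty)$ and $\theta_0=0$, and let $\nu$ be Lebesgue measure, as in Problem 3 of [1]. On $\mathcal X=(0,\infty)$,
$$
m(x)=1-e^{-x/2},\qquad h(x)=\frac1{2(e^{x/2}-1)} .
$$
As $h(x)\sim1/x$ for $x\downarrow0$, one finds $\mathbb E\,h(X_0)=\infty$. Theorem 2.3 of [1] therefore does not cover this case, although it is invoked there. Theorems 1 and 2 do apply, since $p_\theta(x)/p_0(x)=e^{\theta/2}\,\mathbb 1_{\{x>\theta\}}$ is nondecreasing.

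Put $\kappa=k/2$. Because $\exp\{-X_0/2\}$ is uniform on $(0,1)$, condition (1) becomes
$$
\frac12=\int_0^1\Big(\frac{\kappa u}{1-u}\wedge1\Big)\,du=\kappa\log\Big(1+\frac1\kappa\Big).
$$
The optimal procedure in $\mathcal D_w$ is thus
$$
\beta(x)=\frac{\kappa}{e^{x/2}-1}\wedge1,\qquad\kappa\approx0.398,
$$
which justifies the procedure reported in [1] with the constant $0.40$.

**Recapitulation** The only earlier proof of this theorem known to the present author is that of [1]. It decomposes the Bayes risk around the posterior probability, projects in $L^2(\mu_\nu)$, and distinguishes whether the projection is a procedure. If it is not, perturbations are analysed on two truncation sets. A direct use of the general multiplier method on that decomposition would avoid the projection, but would keep the decomposition, a multiplier of either sign, and both truncations.

Identities (3) and (4) remove these as well, and they are the simplification offered here. What remains is one positive constant, one truncation, and one inequality between nonnegative functions, which can be integrated without any moment condition.

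## References

[1] *The truth or falsity of point null hypotheses.* Chapter 2 of D. Salomé, *Statistical Inference via Fiducial Methods*, thesis, University of Groningen, 1998. (The attribution of the chapter is from memory.)

[2] J. T. Hwang, G. Casella, C. Robert, M. T. Wells and R. H. Farrell. Estimation of accuracy in testing. *Ann. Statist.* 20 (1992), 490–509.

[3] H. Föllmer and P. Leukert. Efficient hedging: cost versus shortfall risk. *Finance Stoch.* 4 (2000), 117–146.

[4] N. W. Koning. How e-values generalize hypothesis testing: a Neyman–Pearson lemma for the e-value. arXiv:2409.05654, version of July 2026.

[5] A. Schied. On the Neyman–Pearson problem for law-invariant risk measures and robust utility functionals. *Ann. Appl. Probab.* 14 (2004), 1398–1423.
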